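# Conditional Lower Bounds for the Separation of Partition Inequalities with Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the partition inequalities of the survivable network design problem in which terminals have connectivity type $r$ and all other nodes have type 1, on a graph with $n$ nodes and $m$ edges. Barahona and Kerivin solved the underlying partition problem for two terminals and showed that it is NP-hard for three. We prove that, under the Strong Exponential Time Hypothesis (SETH), separation with three terminals cannot be done in time $O(m^{\lceil r/2\rceil-\varepsilon})$ for any fixed $r\ge3$ and $\varepsilon>0$. This exponent is right up to an additive absolute constant: we give a randomized algorithm whose running time is $r^{O(r^2)}n^{\lfloor r/2\rfloor}$ times a fixed polynomial in the input length. For $r=2$ and arbitrarily many terminals, SETH excludes time $O(m^{2-\varepsilon})$.

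## 1. Introduction

A communication network often has a few central offices that must stay in contact after several link failures, and many other sites that only need to be reached. In the model of Grötschel, Monma and Stoer [14], one is given a graph $G=(V,E)$, a set $T\subseteq V$ of *terminals* and an integer $r\ge2$. One looks for a cheapest connected spanning subgraph with $r$ edge-disjoint paths between any two terminals. Cutting plane methods for this problem use partition inequalities, so the cost of finding a violated one matters.

For general connectivity types this separation problem is NP-hard [13]. For $r=2$, Kerivin and Mahjoub [19] solved it by submodular function minimization. Barahona and Kerivin [4] then showed that the best partition separating two given terminals can be found with $O(n^3)$ minimum cuts. Letting one terminal vary, they obtained a separation algorithm with $O(n^4)$ minimum cuts. Bérczi, Chandrasekaran, Király and Szabo [5] have developed a parametric theory of the two-terminal problem for submodular functions.

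It is also shown in [4] that finding the best partition separating three terminals is NP-hard, by a reduction from the three-terminal cut problem [10]. In that reduction the optimal value grows with the instance, whereas a violated inequality has value below a constant depending on $r$. So the reduction does not determine the complexity of separation for any fixed $r$. Nor do the fixed-parameter algorithms for multiway cuts [7, 22] and for posimodular submodular functions [15]. They need integer values, and after scaling, their parameter grows with the denominator of the point to be separated.

Here we show that, assuming SETH and allowing randomization, the exponent of separation with three terminals is $r/2+O(1)$. With two terminals the running time of [4] does not depend on $r$ at all. Our methods also give, under a clique hypothesis, the exponent of the three-terminal cut problem in terms of the ratio of its value to the edge connectivity. In addition, they limit how far the number of minimum cuts in [4] can be reduced.

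Section 2 recalls the inequalities and states the results. Section 3 proves the lower bound for three terminals, and Section 4 gives the matching algorithm. Section 5 treats $r=2$ with many terminals, Section 6 treats three-terminal cuts, and Section 7 lists what remains open.

We close this section with notation. We write $n=|V|$, $m=|E|$, and $L$ for the length of the input. For $A\subseteq V$, let $\bar A=V\setminus A$, let $E(A)$ be the set of edges inside $A$, and let $\delta(A)$ be the set of edges *leaving* $A$, that is, having exactly one end in $A$. Given a rational vector $x\ge0$ on $E$, put $d(A)=x(\delta(A))$, and let $x(A,B)$ be the weight of the edges between disjoint sets $A$ and $B$. For a partition $P$ of $V$, $\delta(P)$ is the set of edges joining different sets of $P$; these edges are said to be *cut*. The incidence vector of $H\subseteq E$ is $\chi^H$.

## 2. Partition inequalities

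### 2.1. Preliminaries

A set of nodes is *free* if it contains no terminal. For a partition $P$ of $V$, let $\tau(P)$ be the number of its sets that are not free, and let

$$h(P)=x(\delta(P))-(\text{number of free sets of }P).$$

When terminals have type $r$ and the other nodes have type 1, the partition inequalities of [14] read

$$h(P)\ge 0\qquad\text{if }\tau(P)=1,\tag{1}$$

$$h(P)\ge \lceil r\,\tau(P)/2\rceil\qquad\text{if }\tau(P)\ge2.\tag{2}$$

Those with $|P|=2$ are the cut inequalities. Inequalities (1) become spanning tree inequalities when $T$ is shrunk, and are separated in polynomial time [3, 9]; see [2] for related families.

Let $T=\{t_1,\dots,t_k\}$. A partition is *separating* if $\tau(P)=k$. We then write $V_i$ for its set containing $t_i$. Consider the problem

$$\text{minimize } h(P)\text{ over all separating partitions }P.\tag{3}$$

Here $h(P)=x(\delta(P))-|P|+k$. Thus (3) is the problem solved in [4] for $k=2$ and proved NP-hard there for $k=3$.

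We use two standard hypotheses. In them, and in our lower bounds, algorithms may be randomized with bounded error.

* *SETH* [16]. For every $\varepsilon>0$ there is a clause width for which satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.
* *Weighted clique hypothesis* (see [1]). For every $q\ge3$ and $\varepsilon>0$ there is a $c$ such that a maximum weight $q$-clique, in an $N$-node graph with integer edge weights in $[-N^c,N^c]$, cannot be found in time $O(N^{q-\varepsilon})$.

### 2.2. The present study

In the running times below, the constants hidden in exponents are absolute.

**Theorem 1.** *Let $|T|=3$ and $r\ge3$.*

*(a) Assume SETH, and fix $r$ and $\varepsilon>0$. No algorithm decides in time $O(m^{\lceil r/2\rceil-\varepsilon})$ whether $x$ satisfies (1) and (2). This holds even if $G$ is simple, $m=n^{1+o(1)}$, $x\in[0,1]^E$ has a common denominator $m^{O(1)}$, and $x$ satisfies all the inequalities with $\tau(P)\le2$.*

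*(b) There is a randomized algorithm that runs in time $r^{O(r^2)}n^{\lfloor r/2\rfloor}L^{O(1)}$ and, if $x\ge0$ violates one of (1) and (2), finds a violated inequality with probability at least $1/2$.*

Part (b) follows from a statement about any number of terminals.

**Theorem 2.** *Let $k\ge2$, let $b$ be a positive integer, and let $x\ge0$ satisfy (1). There is a randomized algorithm that runs in time*

$$(kb)^{O(kb^2)}\,n^{\lfloor(1-2/k)b\rfloor}\,L^{O(1)}$$

*and, if the minimum of (3) is less than $b$, finds an optimal partition with probability at least $1/2$.*

The next result concerns the separation problem of [4] itself.

**Theorem 3.** *Assume SETH. Let $r=2$, let $T$ be arbitrary, and fix $\varepsilon>0$. No algorithm decides in time $O(m^{2-\varepsilon})$ whether $x$ satisfies (1) and (2). This holds even if $G$ is simple, $m=n^{1+o(1)}$, and $x\in[0,1]^E$ has a common denominator $m^{O(1)}$ and satisfies (1) and the cut inequalities.*

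The *three-terminal cut problem* asks for a separating partition $\{V_1,V_2,V_3\}$ of minimum weight. Call an instance *$\alpha$-bounded* if this minimum is less than $\alpha$ times the weight of a global minimum cut. Enumerating the candidates for the set $V_i$ with the lightest boundary, by the method of Karger and Stein [18], gives the exponent $4\alpha/3+O(1)$. We know of no better earlier bound.

**Theorem 4.** *(a) For $\alpha\ge2$, $\alpha$-bounded instances can be solved with probability at least $1/2$ in time $\alpha^{O(\alpha^2)}n^{2\alpha/3}L^{O(1)}$.*

*(b) Under the weighted clique hypothesis, for fixed $\alpha>9/2$ and $\varepsilon>0$, they cannot be solved in time $O(n^{\lceil2\alpha/3\rceil-1-\varepsilon})$.*

## 3. The 3-terminal case

Here we prove Theorem 1(a). As in [10], the hardness comes from the failure of submodularity with three terminals. The additional difficulty is that the whole instance must have bounded value. At a cost of three units, we make the set $V_1$ hold a number and its complement in unary. We then evaluate a large circuit on these numbers at almost no further cost. Splitting the variables into blocks is an idea of Williams [25], and our AND gates are a form of Picard's closure construction [23].

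### 3.1. The graph

We specify a *skeleton* $H\subseteq E$ and a nonzero integer vector $y$, with $y\le0$ on $H$ and $y\ge0$ elsewhere. We then put

$$x=\chi^H+\eta y,\qquad \eta=\frac{1}{4\|y\|_1}.\tag{4}$$

So $0\le x\le1$. If $h_H$ is the function $h$ for the vector $\chi^H$, then

$$h(P)=h_H(P)+\eta\,y(\delta(P)),\qquad |\eta\,y(\delta(P))|\le\tfrac14.\tag{5}$$

The *gain* of a set of edges is the sum of $y$ over those of its edges that are not cut. The gain of $P$ is that of $E$, namely $y(E)-y(\delta(P))$.

The graph consists of the terminals $t_1,t_2,t_3$, of $q$ selectors, and of gates.

A *selector* has three skeleton paths, with new inner nodes and with $y=0$:

$$t_1,u_0,u_1,\dots,u_N,t_2;\qquad t_3,v_1,\dots,v_N,t_2;\qquad t_3,w_1,\dots,w_N,w_{N+1},t_1.$$

For $1\le j\le N$, its *level* $j$ consists of four edges outside the skeleton, with

$$y(t_1u_j)=y(t_1w_j)=M,\qquad y(u_jv_j)=y(v_jw_j)=2M.$$

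A *gate* is a new node $z$ with a nonempty set $I(z)$ of earlier nodes, its *inputs*, and a positive integer weight $K$. Its threshold $\theta(z)$ is $|I(z)|$ for an AND gate and $1$ for an OR gate. Its edges are an input edge $zu$ with $y=K$ for each $u\in I(z)$, and a skeleton edge $t_1z$ with $y=-K\theta(z)$. Some gates are *outputs*; for these, $y(t_1z)$ is increased by one.

A separating partition is *regular* if each of its sets is connected in $H$.

**Lemma 1.** *Let $P$ be a partition.*

*(i) If $\tau(P)=1$, then $h(P)\ge0$.*

*(ii) If $\tau(P)=2$, then $h(P)\ge2q-\frac14$.*

*(iii) If $\tau(P)=3$, then $h_H(P)=3q$ when $P$ is regular, and $h_H(P)\ge3q+1$ otherwise.*

*Proof.* Suppose $F\subseteq H\cap\delta(P)$ consists of path edges, at most one from each of the $3q$ paths. Every component of $(V,H\setminus F)$ contains a terminal. So $H\setminus F$ has at least as many cut edges as $P$ has free sets, and $h_H(P)\ge|F|$.

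If $\tau(P)=2$, then $2q$ paths contain a cut edge, and (5) gives (ii).

For (i) we may assume $h_H(P)=0$, by (5). Then no path edge is cut, and so every free set is a single gate. The only cut edges with negative $y$ are the edges $t_1z$ of these gates. Each is offset by the input edges of $z$, which are all cut. Hence $y(\delta(P))\ge0$.

For (iii), note that $|H|=n-3+3q$ and that every cycle of $H$ contains at least two terminals. So each $W\in P$ induces a forest in $H$, with $c(W)$ components, say. Counting edges gives $h_H(P)=3q+\sum_{W\in P}(c(W)-1)$. $\square$

In a regular partition, a set that contains inner nodes of two different paths must contain a terminal common to these paths. A gate is either in $V_1$ or a singleton. In the first case its edges gain

$$K\big(|I(z)\cap V_1|-\theta(z)\big),\quad\text{plus 1 if $z$ is an output.}\tag{6}$$

In the second case they gain nothing.

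Call level $j$ *left* if $u_j\in V_1$ and $v_j,w_j\in V_3$. Call it *right* if $u_j,v_j\in V_2$ and $w_j\in V_1$. A selector is in *position* $a\in\{0,\dots,N\}$ if levels $1,\dots,a$ are left and the others are right. Every choice of positions, and of the gates to be placed in $V_1$, is realized by a regular partition with all nodes $u_0,w_{N+1}$ in $V_1$.

**Lemma 2.** *In a regular partition, a selector gains $3MN$ if it is in some position, and at most $3MN-M$ otherwise.*

*Proof.* If $u_jv_j$ is not cut, then $u_j,v_j\in V_2$, so $t_1u_j$ and $v_jw_j$ are cut. If $v_jw_j$ is not cut, then $v_j,w_j\in V_3$, so $t_1w_j$ and $u_jv_j$ are cut. Hence a level gains $3M$ if it is left or right, and at most $2M$ otherwise. Also $u_j\in V_1$ implies $u_{j-1}\in V_1$, so no left level follows a right one. $\square$

### 3.2. Encoding a formula

Take a CNF formula of fixed width with $\nu$ variables, where $q+1$ divides $\nu$ and no clause mentions a variable twice. Split the variables into equal blocks $X_0,\dots,X_q$. Put $N=2^{\nu/(q+1)}-1$. For $g\ge1$, identify the assignments of $X_g$ with the positions of selector $g$.

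Discard the assignments of $X_0$ that violate a clause lying entirely in $X_0$, and then drop these clauses. We may assume that no remaining assignment of $X_0$ satisfies all clauses on its own. The gates come in five layers.

1. For each $g\ge1$ and each position $a$, a gate $(g,a)$: the AND of $u_a$ and $w_{a+1}$ in selector $g$.
2. For each literal $\ell$ of a variable in $X_g$, $g\ge1$, a gate $\ell$: the OR of the gates $(g,a)$ such that $a$ makes $\ell$ true.
3. For each clause, with literals $\ell_1,\dots,\ell_s$ outside $X_0$, and each $j\le s$: the AND of $\neg\ell_1,\dots,\neg\ell_{j-1},\ell_j$.
4. For each clause: the OR of its gates in layer 3.
5. For each remaining assignment $\sigma$ of $X_0$, an output: the AND of the layer 4 gates of the clauses that $\sigma$ does not satisfy.

Given positions $a_1,\dots,a_q$, declare the nodes $u_j$ with $j\le a_g$ and $w_j$ with $j>a_g$ of selector $g$ *true*, and evaluate the circuit. The inputs of each OR gate exclude one another. Thus a true gate has exactly $\theta(z)$ true inputs, and a false gate has fewer. The output $\sigma$ is true if and only if $(\sigma,a_1,\dots,a_q)$ satisfies the formula.

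Let $D$ be one more than the number of input edges. Give layer $i$ the weight $K_i=D^{5-i}$, and put $M=D^5$. By (6), a gate gains at most $K|I(z)|$. So all gates together gain less than $M$, and the gates in layers after $i$ together gain less than $K_i$.

**Lemma 3.** *Some regular partition has gain greater than $3MNq$ if and only if the formula is satisfiable.*

*Proof.* Given a satisfying assignment, put the selectors in the corresponding positions, with all $u_0,w_{N+1}$ in $V_1$, and put exactly the true gates in $V_1$. Each true output gains 1, and every other gate gains 0.

Conversely, let a regular partition have gain greater than $3MNq$. By Lemma 2 every selector is in some position, and the total gain of the gates is positive. Every node $u_j$ or $w_j$ that lies in $V_1$ is true.

Suppose $V_1$ contains a false gate of a layer $i\le4$, and take $i$ minimal. For the gates of layers $1,\dots,i$, all inputs lying in $V_1$ are true. So each of these gates gains at most 0, and the false one gains at most $-K_i$. The later layers cannot make up for this, a contradiction.

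Hence all gates of layers 1 to 4 that lie in $V_1$ are true, and none of them has positive gain. So some output has positive gain. All its inputs lie in $V_1$, and therefore it is true. $\square$

### 3.3. Adjusting the right-hand side

*Proof of Theorem 1(a).* Let $q=\lceil r/2\rceil-1$ and $r'=r-2q\in\{1,2\}$. Then $\lceil3r/2\rceil=3q+r'+1$. Build the graph above and put $Y=y(E)-3MNq$. This is the value of $y(\delta(P))$ when the selectors are in position and all gates are singletons, so $|\eta Y|\le\frac14$. By (5) and Lemmas 1(iii) and 3, the minimum of (3) is less than $3q+\eta Y$ if and only if the formula is satisfiable.

Now add an edge $t_1t_2$ with $x=\frac12-\eta Y$. Also add $2r'+1$ nodes, each joined to all three terminals by edges with $x=\frac12$. Compare $h$ on a partition of the new graph with $h$ on its restriction to the old graph. A new node that forms a singleton contributes $\frac32-1=\frac12$. In any other place it contributes at least $\frac12$ if $\tau(P)\ge2$, and at least 0 if $\tau(P)=1$.

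By Lemma 1, inequalities (1) hold. If $\tau(P)=2$, then $h(P)\ge2q-\frac14+r'+\frac12>r$. The minimum of (3) has grown by exactly $r'+1-\eta Y$. So it is less than $\lceil3r/2\rceil$ if and only if the formula is satisfiable.

The graph is simple, $N\le n$, and $m\le N\nu^{O(1)}$. It is built in time $N\nu^{O(1)}$, and $x$ has denominator $4\|y\|_1=m^{O(1)}$. We may assume $\varepsilon\le1$. An algorithm running in time $O(m^{q+1-\varepsilon})$ would then decide satisfiability in time $2^{(1-\varepsilon/(q+1))\nu}\nu^{O(1)}$ for every fixed width, contrary to SETH. $\square$

## 4. An algorithm with the matching exponent

In this section we prove Theorem 2, so $x$ satisfies (1). We first enclose the sets $V_i$ of an optimal partition in known sets $S_i$, no three of which have a common node. For three terminals the overlaps $S_i\cap S_j$ are then disjoint, and one of them can be resolved by guessing at most $b/3$ nodes. One submodular minimization resolves the other two.

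Several known ideas enter. Progress is measured by isolating cut values, as in the theory of important separators [7, 22] and in [15]. Cuts are described through a tree packing, following Karger [17]. The last step resembles the expansion move of [6]. Lemmas 6 to 8 deal with the two new obstacles: the weights are not integral, and $x(\delta(P))$ is unbounded even when $h(P)$ is small.

### 4.1. Preliminaries

A *family in* $B\subseteq V$ is a collection of disjoint nonempty free subsets of $B$. Its *value* is the number of its members, minus the weight of the edges of $E(B)$ that leave at least one member. Let $\rho(B)\ge0$ be the largest value of a family in $B$. It can be computed, with an optimal family, in polynomial time [3, 9]. We write $\rho_Z$ for the same function when the nodes of $Z$ also count as terminals.

Call $B$ *rooted* if $\rho(B)=0$. Inequalities (1) say that $V$ is rooted. In an optimal solution of (3) each $V_i$ is rooted, since otherwise splitting off a family would decrease $h$.

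We use the following result of Edmonds [11]. The vectors $z\le x$ in the forest polytope of $G/T$ form a polymatroid, whose rank $\operatorname{rk}(F)$ is the minimum over $F'\subseteq F$ of $x(F\setminus F')$ plus the graphic rank of $F'$. Looking at the free components of $(B,F')$, we obtain

$$\operatorname{rk}(E(B))=|B\setminus T|-\rho(B).\tag{7}$$

**Lemma 4.** *Let $A,B\subseteq V$.*

*(i) $\rho(A)+\rho(B)\le\rho(A\cap B)+\rho(A\cup B)+x(A\setminus B,B\setminus A)$, and the same holds for each $\rho_Z$.*

*(ii) $\rho(A\cup B)\le\rho(A)+\rho_A(B)\le\rho(A)+\rho(B)$.*

*(iii) If $B$ is rooted and $X\subseteq B$ is nonempty and free, then $x(X,B\setminus X)\ge1+\rho(B\setminus X)$.*

*Proof.* Part (i) follows from (7), the submodularity of $\operatorname{rk}$, and the fact that adding an edge $e$ raises the rank by at most $x(e)$.

For (ii), take an optimal family in $A\cup B$. The members that meet $A$, intersected with $A$, form a family in $A$. The others form a family in $B$ that avoids $A$. The edges charged to the first lie in $E(A)$, those charged to the second do not, and all were charged to the original family.

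For (iii), add $X$ to an optimal family in $B\setminus X$. $\square$

By (ii), a union of rooted sets is rooted. So there is a largest rooted set disjoint from $A$, which we denote by $A^*$. It contains every terminal outside $A$. Define

$$\omega(A)=d(A)-\rho(\bar A),\qquad \varphi(A)=\tfrac12d(A)-\rho(A).$$

Since $d(A)+d(B)=d(A\cap B)+d(A\cup B)+2x(A\setminus B,B\setminus A)$, Lemma 4(i) shows that $\omega$ and $\varphi$ are submodular. Hence they can be minimized in polynomial time [24].

Call $A$ an *$i$-set* if $A\cap T=\{t_i\}$, and let $\lambda_i$ be the minimum of $\omega$ over the $i$-sets. For a separating partition $P$, its free sets form a family in $\bar V_i$, so

$$\lambda_i\le\omega(V_i)\le h(P).\tag{8}$$

**Lemma 5.** *(i) $\omega(A^*)\le\omega(A)$ for all $A\subseteq V$.*

*(ii) $\lambda_i\le d(A)-\rho(A)-\rho(\bar A)$ for every $i$-set $A$.*

*Proof.* Take an optimal family in $\bar A$ and delete the members that meet $A^*$. Since $A^*$ is rooted, the edges of $E(A^*)$ that are no longer charged weigh at least the number of deleted members. So the remaining family $\mathcal W$ is optimal.

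The uncovered part of $\bar A$ contains $A^*$. It is rooted, for otherwise $\mathcal W$ could be extended to a better family. So it equals $A^*$, and $\omega(A)=x(\delta(Q))-|\mathcal W|$ for $Q=\{A,A^*\}\cup\mathcal W$. Regarding $\mathcal W$ as a family in the complement of $A^*$ shows that this number is at least $\omega(A^*)$.

For (ii), take optimal families in $A$ and in $\bar A$, and let $A'$ be the uncovered part of $A$. This is an $i$-set. The union of the two families shows that $\omega(A')\le d(A)-\rho(A)-\rho(\bar A)$. $\square$

The next lemma replaces the sampling of an edge from a small cut.

**Lemma 6.** *Given $A\subseteq V$, one can compute in polynomial time weights $\mu\ge0$ on the nodes of $A$, with $\mu(A)=\omega(A)$, such that $\mu(A\cap B)\ge1$ for every rooted set $B$ for which $A\cap B$ is nonempty and free.*

*Proof.* Let $\operatorname{rk}_A$ be the rank function for the terminal set $T\cup A$. By (7), $\operatorname{rk}_A(E)=|\bar A\setminus T|$, and $\operatorname{rk}_A(E(Y))=|Y\setminus T|-\rho(Y)$ for $Y\subseteq\bar A$. Let $z$ be the base found by the greedy algorithm when the edges of $E(\bar A)$ come first. The edges of $E(A)$ are loops, so $z(\delta(A))=\rho(\bar A)$. For $v\in A$, let $\mu(v)$ be the sum of $x-z$ over the edges from $v$ to $\bar A$. Then $\mu\ge0$ and $\mu(A)=\omega(A)$.

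Let $X=A\cap B$ and $Y=B\setminus A$, and let $F$ be the set of edges between them. Since $z(E(\bar A))=\operatorname{rk}_A(E(\bar A))$,

$$z(F)\le\operatorname{rk}_A(E(\bar A)\cup F)-\operatorname{rk}_A(E(\bar A))\le\operatorname{rk}_A(E(Y)\cup F)-\operatorname{rk}_A(E(Y))\le\rho(Y).$$

By Lemma 4(iii), $x(F)\ge1+\rho(Y)$. Thus $\mu(X)\ge x(F)-z(F)\ge1$. $\square$

In particular $\omega\ge0$, and so $\lambda_i\ge0$.

### 4.2. Enclosing the terminal sets

We begin with an analogue for $\omega$ of the three-set inequality for cuts [21, Problem 6.48].

**Lemma 7.** *For $i=1,2,3$, let $S_i$ be a rooted $i$-set. If $S_1\cap S_2\cap S_3\ne\emptyset$, then*

$$\sum_{i=1}^3\big(\omega(S_i)-\lambda_i\big)\ge\frac32.$$

*The same holds for any three distinct terminals.*

*Proof.* Throughout, $\{i,j,l\}=\{1,2,3\}$. Let $J=S_1\cap S_2\cap S_3$, let $O$ be the complement of $S_1\cup S_2\cup S_3$, and put

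$$A_i=S_i\setminus(S_j\cup S_l),\qquad B_i=(S_j\cap S_l)\setminus S_i,\qquad D_i=A_j\cup A_l\cup B_i.$$

Then $S_i=A_i\cup B_j\cup B_l\cup J$ and $\bar S_i=O\cup D_i$. The set $J$ is free, and $A_i$ is an $i$-set. Put

$$e_1=\sum_i x(J,A_i),\qquad e_2=\sum_i x(J,B_i),\qquad e_3=\sum_{i<j}x(B_i,B_j).$$

Lemma 4(i), applied to $\bar S_i$ and $S_j\cup S_l$, gives

$$\rho(\bar S_i)\le\rho(D_i)+\rho(\bar A_i)+x(O,S_i\setminus A_i).$$

We also have $d(S_i)-d(A_i)=x(S_i\setminus A_i,\bar S_i)-x(S_i\setminus A_i,A_i)$. With Lemma 5(ii) for $A_i$, these give

$$\omega(S_i)-\lambda_i\ge x(S_i\setminus A_i,D_i)-x(S_i\setminus A_i,A_i)+\rho(A_i)-\rho(D_i).$$

Sum over $i$. An edge from $J$ to some $A_i$ or $B_i$ gets coefficient 1. An edge from $B_i$ to $B_j$ or to $A_i$ gets coefficient 2. All other edges get coefficient 0. Hence

$$\sum_i\big(\omega(S_i)-\lambda_i\big)\ge e_1+e_2+2e_3+\sum_i\rho(A_i)-\sum_i\rho(D_i).\tag{9}$$

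Let $Z=B_1\cup B_2\cup B_3$. By Lemma 4(ii), $\rho(D_i)\le\rho(A_j\cup B_i)+\rho_Z(A_l\cup B_i)$. Summing over the six orders $(i,j,l)$, we get

$$2\sum_i\rho(D_i)\le\sum_l\sum_{i\ne l}\big(\rho(A_l\cup B_i)+\rho_Z(A_l\cup B_i)\big).\tag{10}$$

For $\rho'\in\{\rho,\rho_Z\}$, Lemma 4(i) gives

$$\rho'(A_l\cup B_i)+\rho'(A_l\cup B_j)\le\rho(A_l)+\rho'(S_l\setminus J)+x(B_i,B_j).$$

By Lemma 4(iii), $\rho(S_l\setminus J)\le x(J,S_l\setminus J)-1$. Moreover $\rho_Z(S_l\setminus J)\le x(J,A_l)$. Indeed, a family counted on the left lies in $A_l$. Its value in $S_l$ is at most 0, and deleting $J$ raises its value by at most $x(J,A_l)$. Substituting these bounds in (10),

$$2\sum_i\rho(D_i)\le2\sum_i\rho(A_i)+2e_3+(e_1+2e_2-3)+e_1.$$

So the right-hand side of (9) is at least $e_3+\frac32$. $\square$

Put $\gamma=1/(2b+1)$. A node $v\notin T$ is *cheap for $i$* if it lies in an $i$-set $A$ with $\omega(A)\le\lambda_i+\gamma$. There may be many cheap nodes, but they can all be cut off at once for less than $\lambda_i+\frac12$.

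**Lemma 8.** *Suppose $\lambda_i<b$. One can compute in polynomial time a set $R_i$ with $R_i\cap T=T\setminus\{t_i\}$ that contains no node cheap for $i$, and such that the rooted $i$-set $S_i=R_i^*$ satisfies*

$$\omega(S_i)\le\omega(R_i)<\lambda_i+\tfrac12.$$

*Proof.* Compute an $i$-set $A_0$ with $\omega(A_0)=\lambda_i$. For each cheap node $v$, compute an $i$-set $A_v\ni v$ with $\omega(A_v)\le\lambda_i+\gamma$. For a set $X$ of cheap nodes, write $U(X)=A_0\cup\bigcup_{v\in X}A_v$. Let $R_i=U(X_0)^*$, where $X_0$ is the set of all cheap nodes.

Choose a minimal $X\subseteq X_0$ with $U(X)^*=R_i$, and let $U=U(X)$. An intersection of $i$-sets is an $i$-set. So adding the sets $A_v$ one at a time and using submodularity gives $\omega(U)\le\lambda_i+\gamma|X|$.

For $v\in X$, the rooted set $U(X\setminus\{v\})^*$ strictly contains $R_i$, so it meets $U$. It does so only in nodes of $A_v\setminus U(X\setminus\{v\})$. These latter sets are free and pairwise disjoint. Lemma 6, applied to $U$, now gives

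$$|X|\le\omega(U)\le\lambda_i+\gamma|X|.$$

Therefore $\gamma|X|<b\gamma/(1-\gamma)=\frac12$. Two applications of Lemma 5(i) finish the proof. $\square$

The following procedure runs for at most $kb(2b+1)+1$ rounds. It is abandoned if it has not stopped by then, or if a step cannot be carried out.

**Enclose.** In each round:

*Step 1.* Check that all $\lambda_i<b$, and compute all $R_i$ and $S_i$.

*Step 2.* Choose $i$ uniformly from $\{0,1,\dots,k\}$. If $i=0$, stop and return the current graph with $S_1,\dots,S_k$.

*Step 3.* Choose $v\in R_i$ with probability proportional to the weights of Lemma 6 for $A=R_i$. Check that $v\notin T$, and shrink $v$ into $t_i$.

Shrinking preserves (1). By Lemmas 7 and 8, no node belongs to three of the returned sets.

**Lemma 9.** *Let $P$ be an optimal solution of (3) with $h(P)<b$. With probability at least $((k+1)(b+1))^{-kb(2b+1)-1}$, Enclose shrinks into each $t_i$ only nodes of $V_i$, and returns sets with $V_i\subseteq S_i$ for all $i$.*

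*Proof.* Call a shrinking *correct* if $v\in V_i$. As long as all shrinkings are correct, $P$ stays optimal and keeps its value. So each $V_i$ is rooted, and $0\le\lambda_i<b$ by (8).

If $V_i\cap R_i=\emptyset$ for all $i$, then $V_i\subseteq R_i^*=S_i$ for all $i$, and the procedure stops with probability $1/(k+1)$.

Otherwise some $V_i\cap R_i$ is nonempty, and it is free. By Lemma 6 it has weight at least 1, out of a total of $\omega(R_i)<b+1$. So the round makes a correct shrinking with probability at least $1/((k+1)(b+1))$.

After $v$ is shrunk into $t_i$, the new $\lambda_i$ is the minimum of $\omega$ over the old $i$-sets containing $v$. Since $v$ is not cheap, $\lambda_i$ grows by more than $\gamma$. No other $\lambda_j$ decreases, because shrinking only removes $j$-sets and families. Hence there are at most $kb/\gamma=kb(2b+1)$ correct shrinkings in a row. $\square$

### 4.3. Finding the partition

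Assume that the event of Lemma 9 has occurred, and work in the shrunk graph. A *$T$-forest* is a spanning forest with exactly one terminal in each component, which is the root of that component. An *entry* of a set $B$ is a node of $B\setminus T$ whose parent is not in $B$.

By (1) and (7), $x$ dominates a point of the spanning tree polytope of $G/T$. So we can compute in polynomial time a convex combination of polynomially many $T$-forests that is dominated by $x$ [12].

**Lemma 10.** *In one of these forests, $V_1,\dots,V_k$ have at most $b$ entries in total, and $S_1,\dots,S_k$ have fewer than $k(b+1)^2$ entries in total.*

*Proof.* Draw a forest from the convex combination. For any partition $Q$, the cut edges of the forest correspond bijectively to the entries of the sets of $Q$. Every free set has an entry. So the expected number of entries of the other sets is at most $h(Q)$.

For $Q=P$ this is less than $b$. Next let $Q$ consist of $S_i$, an optimal family in $\bar S_i$, and the set of remaining nodes. Then $h(Q)=\omega(S_i)<b+1$. By Markov's inequality, the two assertions fail with probabilities less than $b/(b+1)$ and $1/(b+1)$. $\square$

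**Lemma 11.** *Suppose that in a given $T$-forest the sets $V_i$ have at most $\beta$ entries in total, and the sets $S_i$ have at most $K$. Then an optimal partition can be found with $k^{K+\beta+1}(n+1)^{\lfloor(1-2/k)\beta\rfloor}$ submodular minimizations.*

*Proof.* For each $l$, let $I_l$ be the set of nodes that lie in two sets $S_i,S_j$ with $i,j\ne l$. No node lies in three of the $S_i$, so each node lies in at most $k-2$ of the sets $I_l$. Hence some $I_l$ contains at most $(1-2/k)\beta$ entries of the sets $V_i$.

Guess this $l$ and these entries. *Mark* them, and mark all entries of $S_1,\dots,S_k$. For each marked node guess a tag in $\{1,\dots,k\}\setminus\{l\}$, so that marked nodes of $V_i$ have tag $i$ whenever $i\ne l$. The number of guesses is within the stated bound.

Now give every node $v$ a label different from $l$:

* If $v\in I_l$, use the tag of its nearest marked ancestor, counting $v$ itself.
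* If $v\notin I_l$, it lies in at most one $S_i$ with $i\ne l$. Use this $i$ if it exists, and any label otherwise.

The ancestor in the first case exists because no terminal lies in two of the $S_i$. Let $C_i$ be the set of nodes with label $i$. For every guess, $t_i\in C_i$.

For the right guess we claim that $V_i\subseteq C_i$ for all $i\ne l$. For nodes outside $I_l$ this follows from $V_i\subseteq S_i$. Let $v\in V_i\cap I_l$, say $v\in S_i\cap S_j$. If $v$ is unmarked, it is not an entry of $V_i$, $S_i$ or $S_j$, so its parent also lies in $V_i\cap S_i\cap S_j$. Repeating this argument shows that the nearest marked ancestor of $v$ lies in $V_i$, and the claim follows.

For each guess, minimize over the $l$-sets $A$ the submodular function

$$\Phi(A)=\varphi(A)+\sum_{i\ne l}\varphi(C_i\setminus A).$$

The sets $A$ and $C_i\setminus A$ partition $V$ and contain one terminal each. Splitting an optimal family off each of them gives a separating partition of value $\Phi(A)$. For the right guess and $A=V\setminus\bigcup_{i\ne l}V_i$, we have $C_i\setminus A=V_i$, and the free sets of $P$ form a family in $A$. Thus $\Phi(A)\le h(P)$. $\square$

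*Proof of Theorem 2.* Run Enclose $((k+1)(b+1))^{kb(2b+1)+1}$ times. After each run that is not abandoned, compute the forests. Apply Lemma 11 with $\beta=b$ to each forest in which the $S_i$ have fewer than $k(b+1)^2$ entries. Every partition found expands to a separating partition of $G$ of the same value; return the best. By Lemmas 9 to 11 it is optimal with probability at least $1-e^{-1}$. $\square$

*Proof of Theorem 1(b).* First separate (1). Then separate the inequalities with $\tau(P)=2$ by shrinking each pair of terminals in turn and solving the two-terminal problem [4]. If nothing is violated, apply Theorem 2 with $k=3$ and $b=\lceil3r/2\rceil$. Here $\lfloor b/3\rfloor=\lfloor r/2\rfloor$. $\square$

## 5. Changing terminals

For $r=2$, the algorithm of [4] fixes $t_1$ and tries every other terminal against it. We show that under SETH this repetition cannot be made essentially free. The construction adapts to partitions the reduction of Krauthgamer and Trabelsi [20] for many maximum flows in a directed graph.

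*Proof of Theorem 3.* Put $g(P)=x(\delta(P))-|P|+1$. For $r=2$, inequalities (1) and (2) say that $g(P)\ge0$ if $\tau(P)=1$, and $g(P)\ge1$ otherwise.

Take a formula of fixed width in which no clause mentions a variable twice. Split its $\nu$ variables into halves $X_0,X_1$, each with $N=2^{\nu/2}$ assignments. We may assume that no assignment of one half satisfies all clauses on its own. Start from a terminal $t_1$ and add the following, with gates as in Section 3.1.

* For each assignment $a$ of $X_1$, a terminal $s_a$, a node $s'_a\notin T$, and a skeleton triangle $t_1s_as'_a$. Put $y(t_1s_a)=-N$, and $y=0$ on its other edges.
* For each clause, an AND gate of weight $N$. Its inputs are the $s_a$ such that $a$ does not satisfy the clause.
* For each assignment $\sigma$ of $X_0$, an output AND gate of weight 1. Its inputs are the gates of the clauses that $\sigma$ does not satisfy.

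Define $x$ by (4). Then $g(P)=g_H(P)+\eta\,y(\delta(P))$, where $g_H$ is the function $g$ for $\chi^H$. Counting edges as in Lemma 1 gives

$$g_H(P)=(\text{number of skeleton triangles with a cut edge})+\sum_{W\in P}(c(W)-1).$$

Suppose $P$ violates its inequality. If $\tau(P)=1$, then $g_H(P)=0$. So no triangle is cut and the free sets are single gates. As in Lemma 1(i) we get $y(\delta(P))\ge0$, a contradiction.

Hence $\tau(P)\ge2$, $g_H(P)=1$ and $y(\delta(P))<0$. Let $V_1$ be the set containing $t_1$. Exactly one terminal $s_a$ lies outside $V_1$, and each gate is in $V_1$ or is a singleton. The edge $t_1s_a$ contributes $-N$ to $y(\delta(P))$. The edges of the gates contribute as follows.

| Gate | Singleton | In $V_1$ |
|---|---|---|
| Clause | $0$ | $0$ if $a$ satisfies the clause, $N$ otherwise |
| Output | $1$ | number of its inputs outside $V_1$ |

The sum is negative and there are $N$ outputs. So $a$ satisfies every clause whose gate is in $V_1$, and some output $\sigma$ has all its inputs in $V_1$. Thus $(\sigma,a)$ satisfies the formula. Also, some clause gate is a singleton, so $|P|\ge3$. In particular (1) and the cut inequalities always hold.

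Conversely, let $(\sigma,a)$ satisfy the formula. Take as singletons $s_a$, the gates of the clauses that $a$ does not satisfy, and the outputs other than $\sigma$. Put all other nodes in $V_1$. Then $g(P)=1-\eta$.

Since $N\le n$ and $m\le N\nu^{O(1)}$, an algorithm running in time $O(m^{2-\varepsilon})$ would contradict SETH. $\square$

A minimum $st$-cut with polynomially bounded integer capacities can be found in almost linear time [8]. So, under SETH, no algorithm separates these inequalities with $O(n^{1-\varepsilon})$ such minimum cuts, on networks with $m^{1+o(1)}$ arcs, and $O(m^{2-\varepsilon})$ further work.

## 6. Three-terminal cuts

We now return to the problem from which the NP-hardness in [4] was derived.

*Proof of Theorem 4(a).* Scale $x$ so that a global minimum cut has weight 3. Then $x(\delta(P))\ge\frac32|P|$ whenever $|P|\ge2$, so both $x$ and $\frac23x$ satisfy (1).

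Consider a separating partition with $f$ free sets. Let $c_1$ be the weight of the edges between different free sets, and $c_2$ the weight of the edges from free sets to $V_1\cup V_2\cup V_3$. Then $2c_1+c_2\ge3f$. Merging all free sets into the best $V_i$ saves weight at least $c_1+c_2/3\ge f$, and so does not increase $h$. Thus any optimal solution of (3) yields a minimum three-terminal cut. Also, a minimum three-terminal cut $P$ is optimal for (3), and $h(P)<3\alpha$.

Run the algorithm of Theorem 2 with $b=\lceil3\alpha\rceil$, but take a combination of forests dominated by $\frac23x$. The expected number of entries of the sets of $P$ is now less than $2\alpha$. The proof of Lemma 10 then gives a forest in which they have at most $\beta=\lceil2\alpha\rceil$ entries, with the same bound as before for the $S_i$. Lemma 11 with this $\beta$ gives the stated time. $\square$

*Proof of Theorem 4(b).* Let $q=\lceil2\alpha/3\rceil-1$, so that $q\ge3$ and $3q<2\alpha$. Number the nodes of a clique instance $0,\dots,N$. The task is to maximize $\sum_{g<g'}f(a_g,a_{g'})$ over $a_1,\dots,a_q$. Here $f$ is the edge weight, and is a large negative number on equal or nonadjacent pairs.

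Let $\xi_{gj}$ be 1 if $a_g\ge j$ and 0 otherwise. The indicator of $a_g=a$ is $\xi_{ga}-\xi_{g,a+1}$. So the objective is a quadratic polynomial in the variables $\xi_{gj}$, $1\le j\le N$, and each product in it involves two different values of $g$. Up to a constant, it is therefore a nonnegative integer combination of terms

$$\xi_{gj}\,\xi_{g'j'},\qquad \xi_{gj}(1-\xi_{g'j'}),\qquad \xi_{gj},\qquad 1-\xi_{gj}.$$

Take $q$ selectors and no gates. When the selectors are in positions $a_1,\dots,a_q$, these four terms indicate, respectively, that the edges

$$v_jw'_{j'},\qquad u_jw'_{j'},\qquad t_1u_j,\qquad t_1w_j$$

are not cut. Unprimed nodes belong to selector $g$ and primed nodes to selector $g'$. Add each coefficient to $y$ on the corresponding edge, and take $M$ larger than the sum of the coefficients.

Define $x$ by (4), with $\eta$ decreased by a constant factor if necessary so that $3q+\eta\|y\|_1<2\alpha$. Lemmas 1(iii) and 2 are unaffected by the added terms. So a minimum three-terminal cut is regular, has every selector in position, and maximizes the clique weight. Its weight is less than $2\alpha$. Every cut has weight at least 2, because $H$ is 2-edge-connected and $y\ge0$. The instance is therefore $\alpha$-bounded. It has $O(N)$ nodes and is built in time $O(N^2)$. $\square$

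## 7. Final remarks

With two terminals, the cost of separating partition inequalities does not depend on their connectivity type. With three terminals, randomized separation is polynomial for each fixed type $r$, and under SETH the degree must grow like $r/2$.

We have not determined the additive constant in this exponent, and our algorithm is randomized. For $k\ge4$ terminals, adding terminals incident only to edges of weight zero carries over the conditional lower bound $b/3-O(1)$ on the exponent of (3). Theorem 2 gives $(1-2/k)b+O(1)$, and we do not know the right coefficient.

Finally, the inequalities in our hard instances are violated only by an inverse polynomial amount. The lower bounds therefore do not apply to a routine that is asked to detect only violations larger than a fixed constant.
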